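\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sbar}{\overline{\Sigma}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\ld}{ld}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\com}{com}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
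\newtheorem{condition}{Condition}[section]

\title{\bf Dimension-free guarantees for tuning-free ridge estimators in exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast rates for ridge-penalized likelihood estimators usually require a well-chosen tuning parameter and control of the likelihood's curvature away from the truth.
We remove the second requirement in every exponential family: if the sufficient statistic has a finite second moment and covariance~$\Sigma$, then the Hellinger risk of the ridge estimator with tuning parameter~$\tau$ is at most a penalized approximation error plus $\log\det(I+\Sigma/\tau)$.
For independent observations, we then construct a tuning-free choice on the ridge path that attains the best of these bounds up to numerical constants.
A non-convex variant replaces the log-determinant by the effective dimension $\tr\{\Sigma(\Sigma+\tau I)^{-1}\}$.
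The tuning-free results hold with $\Sigma$ itself for i.i.d.\ samples and for canonical generalized linear models with known dispersion and divisible responses, such as Gaussian, Poisson, and gamma.
In all other models, they hold with a second-moment matrix in place of~$\Sigma$, and we show that some such replacement is unavoidable in logistic regression.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A ridge estimator minimizes a negative log-likelihood plus $\tau$ times the squared norm of the parameter.
In Gaussian linear regression with design~$X$, unit noise variance, and target~$\beta^*$, its prediction risk is at most a numerical constant times
\begin{equation}
\label{eq:gaussian}
\tau\|\beta^*\|^2+\tr\{\Sigma(\Sigma+\tau I)^{-1}\},
\end{equation}
where $\Sigma=X^\top X$ is the Fisher information.
This bound holds for every design and every~$\tau$, and it does not involve the number of parameters~$p$.
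Moreover, $\tau$ can be calibrated from the data at little cost \citep{kneip,bellecyang}.

\citet{huang} sought a counterpart for generalized linear models in which the calibration is part of the estimator.
Their t-ridge comes with a prediction bound of order $\max\{\lambda^*,\wh\lambda\}\|\beta^*\|$, where $\lambda^*$ and $\wh\lambda$ are the norms of the score at the target and at the estimate.
This is a slow rate, it contains the random quantity~$\wh\lambda$, and it rests on a margin condition for the likelihood.

Even for a given~$\tau$, the available theory falls short of~\eqref{eq:gaussian}.
Basic inequalities give slow rates \citep{paik}.
Fast rates in terms of the Fisher information at the target have been derived under self-concordance or local smoothness, for tuning parameters or sample sizes above a threshold \citep{bach,spokoiny,marteau}.
Log-determinant bounds for Bayesian predictors use a global bound on the Hessian \citep{seeger}.
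Bounds without such conditions, as in \citet{baraudchen} for $\rho$-estimators and in \citet{chardon} for the logistic likelihood ratio, are of order $p\log(en/p)$ for $p\le n$, and they are not informative once $p$ reaches the sample size~$n$.
We ask whether a bound like~\eqref{eq:gaussian} holds in general exponential families, and whether its minimum over~$\tau$ can be attained without tuning.

Our answer draws on two lines of research.
One is the change-of-measure analysis of penalized likelihood \citep{barroncover}, which we combine with a Gaussian mixture.
In contrast to the usual method of mixtures \citep{abbasi}, we mix over values of the sufficient statistic instead of over parameters.
The other is the comparison of candidates through bounded likelihood ratios \citep{huber,baraud2011,bbs,baraudbirge}.
We show that these comparisons are governed, uniformly over all pairs of candidates, by an effective dimension that can be computed from the data.

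Our contributions are as follows:
\begin{itemize}
\item We bound the Hellinger risk of the ordinary ridge estimator in every exponential family and for every $\tau>0$, assuming only a finite second moment of the sufficient statistic (Theorem~\ref{thm:ridge}).
\item We construct tuning-free estimators for independent observations (Theorems~\ref{thm:selection} and~\ref{thm:main}). One lies on the ridge path and attains the best log-determinant bound; the other searches the whole parameter space and attains the best bound of the form~\eqref{eq:gaussian}. The bounds hold up to numerical constants. They involve the true covariance for i.i.d.\ samples and for divisible generalized linear models with known dispersion, and a second-moment matrix otherwise.
\item We derive rates for generalized linear models (Theorem~\ref{thm:glm}). We also show that the effective-dimension bound is sharp on average for Gaussian responses on every design, and that adaptation to the true Fisher information is impossible in logistic regression (Theorem~\ref{thm:limits}).
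\end{itemize}

\section{Methodology}
\label{sec:methodology}

We observe independent $Y_1,\dots,Y_n$ with arbitrary distributions $P_1,\dots,P_n$.
The parameter lies in a separable Hilbert space~$\HH$, such as $\R^p$ or a reproducing kernel Hilbert space.
The model for $Y_i$ consists of the distributions $P_{i,\theta}$ with densities
\[
p_{i,\theta}(y)=\exp\{\ip{\theta}{T_i(y)}-A_i(\theta)\},\qquad A_i(\theta):=\log\int e^{\ip{\theta}{T_i}}\,d\nu_i,
\]
with respect to a non-zero $\sigma$-finite measure~$\nu_i$.
The set $\Theta$ on which all $A_i$ are finite is assumed non-empty.
We write $T_i$ for $T_i(Y_i)$, assume throughout that $\E\|T_i\|^2<\infty$, and set
\[
\Sigma:=\sum_{i=1}^n\Cov(T_i).
\]
The model need not be correct.
If it is, then $\Sigma$ is the Fisher information at the target.
For $\tau>0$, the ridge estimator is
\[
\wh\theta_\tau:=\argmin_{\theta\in\Theta}\Big\{-\sum_{i=1}^n\log p_{i,\theta}(Y_i)+\tau\|\theta\|^2\Big\}.
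\]
It exists and is unique because the $A_i$ are convex and lower semicontinuous.

Let $h^2(P,Q):=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance.
We use the Hellinger, Bhattacharyya, and Kullback--Leibler losses
\begin{gather*}
H(\theta):=\sum_{i=1}^n h^2(P_i,P_{i,\theta}),\qquad
B(\theta):=-\sum_{i=1}^n\log\{1-h^2(P_i,P_{i,\theta})\},\\
K(\theta):=\sum_{i=1}^n\operatorname{KL}(P_i\,\|\,P_{i,\theta}),
\end{gather*}
which satisfy $H\le B\le K/2$.
For a positive semidefinite trace-class operator~$S$, we define
\[
\df(S,\tau):=\tr\{S(S+\tau I)^{-1}\},\qquad \ld(S,\tau):=\log\det(I+S/\tau),
\]
so that $\df(S,\tau)\le\ld(S,\tau)\le\tr(S)/\tau$.
The letter $C$ denotes numerical constants, which may change from line to line.
The proofs are in Appendix~\ref{sec:proofs}.

We begin with a fixed tuning parameter.

\begin{thm}[Ridge without a margin condition]
\label{thm:ridge}
For every $\tau>0$,
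\[
\E\Big[B(\wh\theta_\tau)+\frac{\tau}{4}\|\wh\theta_\tau\|^2\Big]
\le\frac12\inf_{\theta\in\Theta}\big\{K(\theta)+\tau\|\theta\|^2\big\}+\ld(\Sigma,2\tau).
\]
\end{thm}

\noindent
The stochastic term depends only on the covariance under the true distribution.
The Hessian of the log-likelihood may nearly vanish or explode arbitrarily close to the target.
Since $n=1$ is allowed, the theorem also covers dependent data, viewed as a single observation.

To avoid choosing~$\tau$, we need an observable substitute for~$\Sigma$.
Let $T_1',\dots,T_n'$ be an independent copy of $T_1,\dots,T_n$, and define
\begin{equation}
\label{eq:gamma}
z_i:=T_i-T_i',\qquad \Gamma:=\sum_{i=1}^n z_i\otimes z_i,
\end{equation}
where $z\otimes z$ is the operator $u\mapsto\ip{z}{u}z$.

\begin{condition}[Covariance proxy]
\label{cond:proxy}
The operator $V=\sum_j w_j\otimes w_j$ is a finite sum, where the $w_j$ are independent random vectors computed from the data with $\E\|w_j\|^2<\infty$, and
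\[
\E\df(\Gamma,\tau)\le4\,\E\df(V,\tau)+1\qquad\text{for all }\tau>0.
\]
\end{condition}

\noindent
Given a proxy, we write $\Sbar$ for any trace-class operator with $\Sigma\preceq\Sbar$ and $\E V\preceq\Sbar$.
The condition does not restrict the model, because a proxy always exists.

\begin{lemma}[Existence of proxies]
\label{lem:proxy}
Condition~\ref{cond:proxy} holds in the following cases.
\begin{enumerate}
\item In every model, for $w_i=T_i-a_i$ with any fixed $a_i\in\HH$. One can take $\Sbar=\E V$.
\item If $T_1,\dots,T_n$ are identically distributed, for $w_j=T_{2j}-T_{2j-1}$ with $1\le j\le n/2$. One can take $\Sbar=\Sigma$.
\end{enumerate}
\end{lemma}

We now move the tuning parameter into the penalty:
\begin{equation}
\label{eq:pen}
\pen(\theta):=\inf_{\tau>0}\big\{\tau\|\theta\|^2+\df(V,\tau)\big\}.
\end{equation}
We compare two parameters through their clipped log-likelihood ratio
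\[
\Psi(\theta,\gamma):=\sum_{i=1}^n\psi\Big(\log\frac{p_{i,\gamma}(Y_i)}{p_{i,\theta}(Y_i)}\Big),\qquad\psi(x):=\max\{-6,\min\{x,6\}\}.
\]
For a non-empty set of candidates $\cC\subset\Theta$, which may depend on the data, let
\begin{equation}
\label{eq:crit}
\crit(\theta):=\sup_{\gamma\in\cC}\big\{\Psi(\theta,\gamma)-\kappa\pen(\gamma)\big\}+\kappa\pen(\theta).
\end{equation}
Here $\kappa$ is the numerical constant of the next theorem; it is the same for all models and data.
We call any $\wh\theta\in\cC$ with $\crit(\wh\theta)\le\inf_{\cC}\crit+1$ a \emph{c-ridge} estimator, where ``c'' stands for clipped.
The min--max form of~\eqref{eq:crit} is that of penalized $\rho$-estimators \citep{bbs,baraudbirge}, and the clipping is that of \citet{huber}.
Empirical effective dimensions have been used for calibration in least-squares regression by \citet{blanchard}.

\begin{thm}[Selection among arbitrary candidates]
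\label{thm:selection}
There is a numerical constant $\kappa\ge1$ with the following property.
Under Condition~\ref{cond:proxy}, for every $t\ge0$, there is an event of probability at least $1-2e^{-t}$ on which
\[
H(\wh\theta)\le8\kappa\Big(\inf_{\theta\in\cC}\big\{H(\theta)+\pen(\theta)\big\}+1+t\Big)
\]
for every candidate set $\cC$ and every corresponding c-ridge estimator~$\wh\theta$.
\end{thm}

\noindent
The candidates can be fitted on the same data that select among them, and their number does not enter the bound.
Two candidate sets are of particular interest.
The \emph{path version} $\wh\theta_{\rm path}$ uses $\cC=\{\wh\theta_\tau:\tau\in\cT\}$ for a fixed non-empty set $\cT\subset(0,\infty)$.
The \emph{global version} $\wh\theta_{\rm glob}$ uses $\cC=\Theta$.
Expectations below refer to any measurable choice of these estimators.

\begin{thm}[Risk bounds for the c-ridge]
\label{thm:main}
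Under Condition~\ref{cond:proxy},
\begin{align}
\E H(\wh\theta_{\rm path})&\le C\Big(1+\inf_{\theta\in\Theta,\ \tau\in\cT}\big\{K(\theta)+\tau\|\theta\|^2+\ld(\Sbar,\tau)\big\}\Big),\label{eq:path}\\
\E H(\wh\theta_{\rm glob})&\le C\Big(1+\inf_{\theta\in\Theta,\ \tau>0}\big\{H(\theta)+\tau\|\theta\|^2+\df(\Sbar,\tau)\big\}\Big).\label{eq:glob}
\end{align}
\end{thm}

\noindent
If the model is correct and $\Sbar=\Sigma$, inserting the target in~\eqref{eq:glob} gives the Gaussian bound~\eqref{eq:gaussian} at the best~$\tau$.
By Lemma~\ref{lem:proxy}, this applies to i.i.d.\ samples from any exponential family with $\E\|T_1\|^2<\infty$.
Kernel exponential families \citep{sriperumbudur} are included, even if the kernel is unbounded.

\section{Applications in generalized linear models}
\label{sec:glm}

In regression with a fixed design, the observations are not identically distributed.
We now show that many response distributions nevertheless allow for $\Sbar=\Sigma$.

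\subsection{C-ridge estimator for generalized linear models}

Let $X=(x_1,\dots,x_n)^\top\in\R^{n\times p}$ be any design matrix.
Suppose that $Y_i\in\R$ has finite variance and density $\exp\{y\eta_i-b(\eta_i)\}$ with respect to a known measure~$\nu$; in particular, the dispersion is known.
The canonical generalized linear model posits $\eta_i=x_i^\top\beta$.
It corresponds to $\theta=\beta$ and $T_i=Y_ix_i$, so that $\Sigma=X^\top\diag(\Var Y_i)X$.
The $i$th term of $B(\beta)$ is
\[
B_i(\beta)=\frac{b(\eta_i)+b(x_i^\top\beta)}{2}-b\Big(\frac{\eta_i+x_i^\top\beta}{2}\Big).
\]
For Gaussian responses with unit variance, $B_i(\beta)=(\eta_i-x_i^\top\beta)^2/8$.
The loss $H=\sum_i(1-e^{-B_i})$ is a prediction error in which each observation contributes at most one.

We call the response family \emph{divisible} if $\nu=\nu_0*\nu_0$ for some measure~$\nu_0$.
A response can then be represented as $Y=U+U'$, where $U$ and $U'$ are independent draws from the family generated by~$\nu_0$ with the same natural parameter.
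By sufficiency, the law of $(U,U')$ given $Y$ does not depend on that parameter, a fact that also underlies data thinning \citep{neufeld}.
Hence
\[
v(y):=\E\big[(U-U')^2\mid U+U'=y\big]
\]
is a known function.
Table~\ref{table:v} lists examples.

\begin{lemma}[Proxy for divisible responses]
\label{lem:divisible}
If the response family is divisible, then $V=X^\top\diag\{v(Y_i)\}X$ satisfies Condition~\ref{cond:proxy} and $\E V=\Sigma$, whether or not the $\eta_i$ are linear in the~$x_i$.
\end{lemma}

\begin{table}[ht]
\centering
\caption{Response families and the weights of the proxy $V=X^\top\diag\{v(Y_i)\}X$.}
\label{table:v}
\begin{tabular}{lccc}
\toprule
response & $b(\eta)$ & $v(y)$ & $\Sbar$\\
\midrule
Gaussian, variance $1$ & $\eta^2/2$ & $1$ & $\Sigma$\\
Poisson & $e^\eta$ & $y$ & $\Sigma$\\
gamma, shape $a$ & $-a\log(-\eta)$ & $y^2/(a+1)$ & $\Sigma$\\
negative binomial, size $a$ & $-a\log(1-e^\eta)$ & $y(y+a)/(a+1)$ & $\Sigma$\\
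Bernoulli & $\log(1+e^\eta)$ & $1/4$ & $X^\top X/4$\\
Bernoulli & $\log(1+e^\eta)$ & $y$ & $X^\top\diag(\E Y_i)X$\\
\bottomrule
\end{tabular}
\end{table}

The Bernoulli family is not divisible.
Its two rows in Table~\ref{table:v} come from the first part of Lemma~\ref{lem:proxy}, with $a_i=x_i/2$ and $a_i=0$.
The second choice suits rare events.

\subsection{Further theoretical insights}

The next result spells out the rates of the path version.

\begin{thm}[Prediction rates on the ridge path]
\label{thm:glm}
Suppose that $\eta_i=x_i^\top\beta^*$ for all~$i$.
Let the response family be divisible, with $V$ from Lemma~\ref{lem:divisible} and $\Sbar=\Sigma$, or Bernoulli, with $V$ and $\Sbar$ from Table~\ref{table:v}.
If $\cT$ contains all integer powers of two, then
\[
\E H(\wh\beta_{\rm path})\le C\Big(1+\inf_{\tau>0}\big\{\tau\|\beta^*\|^2+\ld(\Sbar,\tau)\big\}\Big)
\le C\Big(1+2\|\beta^*\|\sqrt{\tr\Sbar}\Big).
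\]
If, in addition, the $j$th largest eigenvalue of $\Sbar/n$ is at most $Lj^{-\alpha}$ for all~$j$, where $L>0$ and $\alpha>1$, then
\[
\frac1n\,\E H(\wh\beta_{\rm path})\le\frac Cn+C_\alpha\big(L\|\beta^*\|^2\big)^{1/(\alpha+1)}n^{-\alpha/(\alpha+1)},
\]
where $C_\alpha$ depends only on~$\alpha$.
\end{thm}

\noindent
For divisible responses, $\tr\Sbar=\E(\lambda^*)^2$, where $\lambda^*=\|X^\top(Y-\E Y)\|$ is the oracle tuning parameter of \citet{huang}.
The first display therefore contains a Hellinger version of the bound that the t-ridge was designed to attain, with neither a margin constant nor~$\wh\lambda$.
The exponent in the second display is the minimax exponent of kernel least-squares regression under this eigenvalue decay \citep{caponnetto}.
The estimator attains it without knowing $\alpha$, $L$, or $\|\beta^*\|$.

We close the section with two limits on possible improvements.

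\begin{thm}[Limits of adaptation]
\label{thm:limits}
\leavevmode
\begin{enumerate}
\item Consider Gaussian responses with unit variance, any design~$X$, and any $\tau>0$. Average over $\beta^*\sim N(0,I/\tau)$. Then every estimator has average Hellinger risk at least $\df(\Sigma,\tau)/10$, while the infimum in~\eqref{eq:glob}, with $\Sbar=\Sigma$, has average at most $2\df(\Sigma,\tau)$.
\item Consider Bernoulli responses and $X=I_n$. For every estimator~$\wh\beta$, there is a target~$\beta^*$, with Fisher information~$\Sigma$, such that
\[
\inf_{\tau>0}\big\{\tau\|\beta^*\|^2+\ld(\Sigma,\tau)\big\}\le1\qquad\text{and}\qquad\E H(\wh\beta)\ge n/14.
\]
\end{enumerate}
\end{thm}

\noindent
The first part shows that~\eqref{eq:glob} is sharp on average, up to its constants, on every design.
The second part explains the Bernoulli rows of Table~\ref{table:v}.
Theorem~\ref{thm:ridge} holds with the true Fisher information for each fixed~$\tau$, but in logistic regression, no single estimator attains the minimum of these bounds for all targets.

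\section{Algorithm}
\label{sec:algorithm}

For a finite grid~$\cT$, the path version is computed in three steps:
\begin{enumerate}[leftmargin=1.8cm]
\item[\textit{Step 1:}] Compute the ridge estimators $\wh\theta_\tau$ for $\tau\in\cT$, and store the values $\log p_{i,\wh\theta_\tau}(Y_i)$.
\item[\textit{Step 2:}] Compute the non-zero eigenvalues of~$V$, of which there are at most~$n$. Evaluate each $\pen(\wh\theta_\tau)$ by the one-dimensional minimization~\eqref{eq:pen}.
\item[\textit{Step 3:}] Compute $\Psi$ for all pairs of candidates, and return a candidate that minimizes~\eqref{eq:crit}.
\end{enumerate}
Step~3 takes $O(n|\cT|^2)$ operations, and no step refits the model on a subsample.
Enlarging the grid can only improve the bound~\eqref{eq:path}.
Moreover, a grid of consecutive powers of two loses at most a factor two relative to the interval that it spans, because rounding $\tau$ up to a power of two at most doubles $\tau\|\theta\|^2$ and does not increase $\ld(\Sbar,\tau)$.

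The global version is a non-convex min--max problem, for which we do not provide an efficient algorithm.

\section{Discussion}
\label{sec:discussion}

In Hellinger loss, ridge estimation in exponential families needs no margin condition, no self-concordance, and no bound on the features beyond a second moment.
For independent observations, the tuning parameter can be removed as well, at the cost of numerical constants and, in models such as logistic regression, of a larger matrix in place of~$\Sigma$.

Three restrictions remain.
First, the value of $\kappa$ that our proof yields is very large.
The estimator is tuning-free in the sense that one constant serves all problems, but we make no claim about its numerical performance.
Second, Section~\ref{sec:glm} assumes a known dispersion, which the t-ridge does not.
Third, our risk bounds concern the Hellinger and Bhattacharyya losses; converting them into bounds on $\|X(\wh\beta-\beta^*)\|$ requires further assumptions in general.

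\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:ridge}}

\begin{proof}
Fix $\theta_0\in\Theta$ with $K(\theta_0)<\infty$; if there is none, there is nothing to prove.
Then $Y=(Y_1,\dots,Y_n)$ has a density $q$ with respect to $\mu:=\bigotimes_i\nu_i$.
Write $T:=\sum_iT_i$, $A:=\sum_iA_i$, and $p_\theta:=\prod_ip_{i,\theta}$, and define
\[
F(\theta):=\log\int e^{\ip{\theta}{T}/2}\sqrt q\,d\mu.
\]
This function is convex and, by Fatou's lemma, lower semicontinuous.
On~$\Theta$, it is finite and equal to $A/2-B$.

For $z\in\HH$, let
\[
J_z(\theta):=\tfrac12\ip{\theta}{z}-F(\theta)-\tfrac\tau4\|\theta\|^2,
\]
and let $\theta_z$ be the unique maximizer of~$J_z$ over~$\HH$.
Strong concavity gives $J_z(\theta)\le J_z(\theta_z)-\frac\tau4\|\theta-\theta_z\|^2$.
Hence, for all~$\theta$,
\[
J_T(\theta)\le J_T(\theta_z)+\tfrac12\ip{\theta-\theta_z}{T-z}-\tfrac\tau4\|\theta-\theta_z\|^2\le J_T(\theta_z)+\frac{\|T-z\|^2}{4\tau}.
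\]
Set $\Xi:=\sup_\theta J_T(\theta)-\frac12\log q(Y)$.
Since $\theta_z$ is not random, the definition of $F$ yields
\begin{equation}
\label{eq:evalue}
\E\exp\Big\{\Xi-\frac{\|T-z\|^2}{4\tau}\Big\}\le\E\frac{e^{J_T(\theta_z)}}{\sqrt{q(Y)}}=e^{-\tau\|\theta_z\|^2/4}\le1.
\end{equation}

We integrate~\eqref{eq:evalue} over $z\sim N(\E T,\Sigma)$.
With $\varepsilon:=T-\E T$, a coordinatewise calculation in an eigenbasis of $\Sigma$ gives
\[
\E_z\exp\Big\{-\frac{\|T-z\|^2}{4\tau}\Big\}=\exp\Big\{-\tfrac12\ld(\Sigma,2\tau)-\tfrac12\ip{\varepsilon}{(\Sigma+2\tau I)^{-1}\varepsilon}\Big\}.
\]
The quadratic form has mean $\df(\Sigma,2\tau)$.
Tonelli's theorem and Jensen's inequality therefore imply
\begin{equation}
\label{eq:xi}
\E\,\Xi\le\tfrac12\ld(\Sigma,2\tau)+\tfrac12\df(\Sigma,2\tau)\le\ld(\Sigma,2\tau).
\end{equation}

Finally, we evaluate $J_T$ at $\wh\theta_\tau$ and use the definition of the ridge estimator:
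\begin{align*}
\Xi&\ge B(\wh\theta_\tau)+\frac\tau4\|\wh\theta_\tau\|^2-\frac12\Big\{\log\frac{q(Y)}{p_{\wh\theta_\tau}(Y)}+\tau\|\wh\theta_\tau\|^2\Big\}\\
&\ge B(\wh\theta_\tau)+\frac\tau4\|\wh\theta_\tau\|^2-\frac12\Big\{\log\frac{q(Y)}{p_{\theta_0}(Y)}+\tau\|\theta_0\|^2\Big\}.
\end{align*}
The last logarithm is integrable with mean $K(\theta_0)$, which also shows that $\E\,\Xi$ is well defined.
Taking expectations and using~\eqref{eq:xi} completes the proof.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:proxy} and~\ref{lem:divisible}}

We have
\[
\df(S,\tau)=\min_M\Big\{\tr(MM^*)+\tau^{-1}\tr\big[(I-M)S(I-M)^*\big]\Big\},
\]
where the minimum is over Hilbert--Schmidt operators and is attained at $S(S+\tau I)^{-1}$.
Thus $\df(\cdot,\tau)$ is non-decreasing and concave, and it satisfies Jensen's inequality.
It is also subadditive, because $\tr\{S(S+S'+\tau I)^{-1}\}\le\df(S,\tau)$ for $S'\succeq0$.

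\begin{proof}[Proof of Lemma~\ref{lem:proxy}]
In the first case, $z_i=w_i-w_i'$ with $w_i':=T_i'-a_i$.
Hence $\Gamma\preceq2V+2V'$, where $V'$ is a copy of~$V$, and subadditivity gives $\E\df(\Gamma,\tau)\le4\,\E\df(V,\tau)$.
Moreover, $\Sigma\preceq\E V$.

In the second case, $\Gamma$ is the sum of two copies of $V$ and at most one operator of rank one.
Hence $\E\df(\Gamma,\tau)\le2\,\E\df(V,\tau)+1$.
Moreover, $\E V=2\lfloor n/2\rfloor\Cov(T_1)\preceq\Sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:divisible}]
Take $w_i=\sqrt{v(Y_i)}\,x_i$.
Write $Y_i=U_i+U_i'$ and $\widetilde V:=\sum_i(U_i-U_i')^2x_ix_i^\top$.
Each $z_i$ is distributed as the sum of two independent copies of $(U_i-U_i')x_i$.
As above, this gives $\E\df(\Gamma,\tau)\le4\,\E\df(\widetilde V,\tau)$.
Since $V=\E[\widetilde V\mid Y_1,\dots,Y_n]$, Jensen's inequality gives $\E\df(\widetilde V,\tau)\le\E\df(V,\tau)$.
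Finally, $\E v(Y_i)=2\Var U_i=\Var Y_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:selection}}

The main difficulty is that we know nothing about the functions $A_i$ beyond convexity.
We eliminate them with the independent copy~$T_i'$.
The guiding identity is that, if $P_i=P_{i,\theta}$,
\[
\log\frac{p_{i,\gamma}(Y_i)}{p_{i,\theta}(Y_i)}=-\log\E'e^{-\ip{\gamma-\theta}{z_i}},
\]
where $\E'$ integrates over the copies only.
Lemma~\ref{lem:comparison} gives a clipped version of this identity for arbitrary~$P_i$.
It reduces the problem to bounded functions of the linear forms $\ip{u}{z_i}$, which Lemmas~\ref{lem:subspace}--\ref{lem:deviation} control.

Throughout, $\xi_1,\dots,\xi_n$ are independent uniform signs, and $g(s):=\tanh(s/2)$.
This function is odd and increasing, and
\begin{gather*}
g'=\tfrac12(1-g^2),\qquad |g(s)|\le\min\{1,|s|/2\},\qquad\min\{1,s^2\}\le5g(s)^2,\\
|g(s-s')|\le|g(s)|+|g(s')|.
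\end{gather*}
The processes below are continuous on a separable space, so their suprema can be restricted to countable sets.
We use five standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item For independent bounded processes $X_i$, we have $\E\sup_u\sum_i\{X_i(u)-\E X_i(u)\}\le2\,\E\sup_u\sum_i\xi_iX_i(u)$. For a bounded set $\mathcal S\subset\R^n$ and an $L$-Lipschitz function $f$ with $f(0)=0$, we have $\E\sup_{s\in\mathcal S}\sum_i\xi_if(s_i)\le L\,\E\sup_{s\in\mathcal S}\sum_i\xi_is_i$ \citep[Chapter~11]{blm}.
\item If $\|s\|^2\le r$ for all $s\in\mathcal S$, then $M:=\sup_{s\in\mathcal S}\sum_i\xi_is_i$ satisfies $\Prob(M>\E M+x)\le e^{-x^2/(8r)}$ for $x>0$ \citep[Theorem~6.7]{blm}.
\item Let $f\ge0$ be a function of independent variables, and let $f_j$ not depend on the $j$th one. If $0\le f-f_j\le1$ and $\sum_j(f-f_j)\le f$, then $\Prob(f\le\E f/2)\le e^{-\E f/8}$ \citep[Theorem~6.12]{blm}.
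\item If the processes $X_i$ are independent, $|X_i(u)|\le6$, and $\sum_i\E X_i(u)^2\le r$ for all~$u$, then $M:=\sup_u\sum_i\{X_i(u)-\E X_i(u)\}$ satisfies $M\le2\,\E M+C(\sqrt{rx}+x)$ with probability at least $1-e^{-x}$ \citep[Theorem~1.1]{kleinrio}.
\item If $\mathcal L\subset\R^J$ is a subspace of dimension at most $k$, where $k\ge1$, then $\E\sup_{s\in\mathcal L}\sum_{i\in J}\xi_ig(s_i)\le C\sqrt{k|J|}$. This is the entropy bound for bounded VC-subgraph classes \citep[Lemmas~2.6.15 and~2.6.18, Theorem~2.6.7, Corollary~2.2.8]{vdvw}.
\end{enumerate}

The first lemma localizes (F5).
Its bound on leverage scores is the uniform-sampling argument of \citet{cohen}.

\begin{lemma}[Clipped subspaces]
\label{lem:subspace}
Let $k\ge1$ and $r\ge2k$. Let $\mathcal L\subset\R^n$ be a subspace of dimension at most~$k$, and let $\mathcal L_r:=\{s\in\mathcal L:\sum_i\min\{1,s_i^2\}\le r\}$. Then
\[
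\E\sup_{s\in\mathcal L_r}\sum_{i=1}^n\xi_ig(s_i)\le C\sqrt{kr}.
\]
\end{lemma}

\begin{proof}
For $R\subset\{1,\dots,n\}$, define
\[
\lev_i(R):=\sup\Big\{s_i^2:s\in\mathcal L,\ \sum_{j\in R}s_j^2\le1\Big\}\in[0,\infty].
\]
For $i\in R$, these numbers are the diagonal entries of the orthogonal projector onto the restriction $\mathcal L|_R\subset\R^R$.
Hence $\sum_{i\in R}\lev_i(R)\le k$.
For $i\notin R$, we have $\lev_i(R\cup\{i\})=\lev_i(R)/\{1+\lev_i(R)\}$, read as one if $\lev_i(R)=\infty$.
Hence $\min\{1,\lev_i(R)\}\le2\lev_i(R\cup\{i\})$ for all~$i$.

Put $q:=k/r\le1/2$.
A $q$-sample of an index set $I$ contains each element independently with probability~$q$.
If $R$ is a $q$-sample of~$I$, then
\begin{equation}
\label{eq:leverage}
\E\sum_{i\in I}\min\{1,\lev_i(R)\}\le2\sum_{i\in I}\E[\lev_i(R)\mid i\in R]=\frac2q\,\E\sum_{i\in R}\lev_i(R)\le2r.
\end{equation}
Call a set $R$ \emph{good} if $\sum_{i=1}^n\min\{1,\lev_i(R)\}\le9r$, and let
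\[
\mathcal E_R:=\Big\{s\in\mathcal L_r:\sum_{j\in R}s_j^2\le4k\Big\},\qquad M_R:=\sup_{s\in\mathcal E_R}\sum_{i=1}^n\xi_ig(s_i).
\]

\emph{Step 1: covering.}
Let $R$ be a $q$-sample of $\{1,\dots,n\}$, independent of the signs.
Fix $s\in\mathcal L_r$, and let $I:=\{i:|s_i|\le1\}$.
At most $r$ indices lie outside~$I$, so $\Prob(R\subset I)\ge(1-q)^r\ge4^{-k}$.
Given this event, $R$ is a $q$-sample of~$I$, and $\sum_{j\in R}s_j^2$ has mean at most $qr=k$.
By Markov's inequality and~\eqref{eq:leverage}, the two bounds
\[
\sum_{j\in R}s_j^2\le4k,\qquad\sum_{i\in I}\min\{1,\lev_i(R)\}\le8r
\]
hold together with conditional probability at least $1/2$.
Therefore,
\begin{equation}
\label{eq:cover}
\Prob(R\text{ is good and }s\in\mathcal E_R)\ge4^{-k}/2\qquad\text{for every }s\in\mathcal L_r.
\end{equation}

\emph{Step 2: a fixed good set.}
Let $R$ be good and $J:=\{i:\lev_i(R)>1\}$, so that $|J|\le9r$.
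By (F5), the indices in $J$ contribute at most $C\sqrt{kr}$ to $\E M_R$.
For $i\notin J$, the coordinate $s_i$ is a linear functional on the Euclidean space $\mathcal L|_R$ with squared norm $\lev_i(R)$.
Contraction and the Cauchy--Schwarz inequality give
\[
\E\sup_{s\in\mathcal E_R}\sum_{i\notin J}\xi_ig(s_i)\le\sqrt{4k}\,\Big(\sum_{i\notin J}\lev_i(R)\Big)^{1/2}\le6\sqrt{kr}.
\]
Thus $\E M_R\le C\sqrt{kr}$, and (F2) yields $\Prob(M_R>C\sqrt{kr}+x)\le e^{-x^2/(8r)}$.

\emph{Step 3: averaging.}
Let $M$ be the supremum in the lemma.
For any fixed signs with $M>y$, \eqref{eq:cover} shows that $R$ is good and $M_R>y$ with probability at least $4^{-k}/2$ over~$R$.
By Fubini's theorem and Step~2,
\[
\Prob(M>C\sqrt{kr}+x)\le2\cdot4^k\,e^{-x^2/(8r)}.
\]
Integrating the minimum of one and this bound gives the claim.
\end{proof}

\begin{lemma}[Clipped balls]
\label{lem:ball}
Let $z_1,\dots,z_n\in\HH$ be fixed, and let $\Gamma=\sum_iz_i\otimes z_i$.
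Let $\tau>0$, $r\ge0$, and $m\ge\max\{1,\df(\Gamma,\tau)\}$.
For $\mathcal U:=\{u:\tau\|u\|^2\le m,\ \sum_ig(\ip{u}{z_i})^2\le r\}$,
\[
\E\sup_{u\in\mathcal U}\sum_{i=1}^n\xi_ig(\ip{u}{z_i})\le C\sqrt{m(r+m)}.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the eigenvectors of $\Gamma$ with eigenvalues above~$\tau$.
Then $\Pi$ has rank at most $2m$, and $\tr\{(I-\Pi)\Gamma\}\le2\tau m$.
For $u\in\mathcal U$, write $s_i:=\ip{u}{z_i}=a_i+e_i$ with $a_i:=\ip{\Pi u}{z_i}$.
We have $\|e\|^2\le\tau\|u\|^2\le m$, and thus $\|g(a)\|\le\sqrt r+\sqrt m/2$, where $g$ acts coordinatewise.
It follows that $\sum_i\min\{1,a_i^2\}\le10(r+m)$.
Lemma~\ref{lem:subspace} with $k=2m$ gives
\[
\E\sup_{u\in\mathcal U}\sum_i\xi_ig(a_i)\le C\sqrt{m(r+m)}.
\]
Next,
\[
\E\sup_{u\in\mathcal U}\sum_i\xi_ie_i\le\sqrt{m/\tau}\;\E\Big\|\sum_i\xi_i(I-\Pi)z_i\Big\|\le\sqrt2\,m.
\]
Finally, $g(s_i)-g(a_i)-e_i/2=-\frac12\int_{a_i}^{s_i}g^2$, so that
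\[
\sum_i|g(s_i)-g(a_i)-e_i/2|\le\frac12\sum_i|e_i|\big(|g(a_i)|+|g(s_i)|\big)\le\sqrt{mr}+m.
\]
These three bounds imply the claim.
\end{proof}

We return to the random vectors $z_i$ of~\eqref{eq:gamma}.
Let $\varphi(x):=\max\{-2,\min\{x,6\}\}$, and define, for $u\in\HH$,
\begin{gather*}
W_i(u):=\E'\min\{e^{-\ip{u}{z_i}},128\},\qquad F_i(u):=\varphi(-\log W_i(u)),\\
\com(u):=\inf_{\tau>0}\big\{\tau\|u\|^2+\E\df(\Gamma,\tau)\big\}.
\end{gather*}
The processes $F_i$ are independent and do not involve the functions~$A_i$.
Steps 3 and~4 of the next proof follow the usual localization scheme \citep{bartlett}.

\begin{lemma}[Uniform deviation bound]
\label{lem:deviation}
For every $t\ge0$, with probability at least $1-e^{-t}$,
\[
\sum_{i=1}^nF_i(u)\le C\{\com(u)+1+t\}\qquad\text{for all }u\in\HH.
\]
\end{lemma}

\begin{proof}
Let $\sigma_i^2(u):=\E g(\ip{u}{z_i})^2$ and $\sigma^2(u):=\sum_i\sigma_i^2(u)$.

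\emph{Step 1: negative mean.}
Fix $i$ and~$u$.
By continuity, there is a real $\lambda$ such that $Z:=\ip{u}{T_i}-\lambda$ satisfies $\E\min\{e^Z,16\}=1$.
With $Z':=\ip{u}{T_i'}-\lambda$,
\[
W_i(u)=e^{-Z}\,\E'\min\{e^{Z'},128e^Z\}.
\]
If $Z\ge-2$, then $128e^Z\ge16$, and hence $W_i(u)\ge e^{-Z}$.
Since $W_i(u)$ is a non-increasing function of~$Z$, we also have $W_i(u)\ge e^2$ if $Z<-2$.
In both cases, $F_i(u)\le\varphi(Z)$.

The elementary inequality $(1+\varphi(x)/2)^2\le\min\{e^x,16\}$ gives $\E\varphi(Z)\le-\E\varphi(Z)^2/4$.
Moreover, $|g(Z-Z')|\le(|\varphi(Z)|+|\varphi(Z')|)/2$, so that $\sigma_i^2(u)\le\E\varphi(Z)^2$.
Therefore,
\begin{equation}
\label{eq:drift}
\sum_{i=1}^n\E F_i(u)\le-\sigma^2(u)/4.
\end{equation}

\emph{Step 2: reduction to linear forms.}
Since $e^{-s}=\{1-g(s)\}/\{1+g(s)\}$, we can write
\[
F_i(u)=f\Big(\E'\chi\big(g(\ip{u}{z_i})\big)\Big),
\]
where $\chi(x):=\min\{(1-x)/(1+x),128\}-1$ on $(-1,1)$ and $f(x):=\varphi(-\log(1+x))$ on $(-1,\infty)$.
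Both functions vanish at zero and have numerical Lipschitz constants.
This implies $\E F_i(u)^2\le C\sigma_i^2(u)$.
For any non-empty $\mathcal U\subset\HH$, we now apply, in this order, symmetrization, contraction for~$f$, Jensen's inequality for~$\E'$, and contraction for~$\chi$.
We obtain
\begin{equation}
\label{eq:reduce}
\E\sup_{u\in\mathcal U}\sum_i\{F_i(u)-\E F_i(u)\}\le C\mathcal R(\mathcal U),\qquad\mathcal R(\mathcal U):=\E\sup_{u\in\mathcal U}\sum_i\xi_ig(\ip{u}{z_i}).
\end{equation}

\emph{Step 3: localization.}
For $1\le m\le r$, let $\mathcal U(r,m):=\{u:\sigma^2(u)\le r,\ \com(u)<m\}$.
We claim that
\begin{equation}
\label{eq:local}
\mathcal R(\mathcal U(r,m))\le C\sqrt{rm}.
\end{equation}
The quantity $\com(u)$ is a non-decreasing function of~$\|u\|$.
By monotone convergence, it thus suffices to consider sets $\mathcal U=\{u:\sigma^2(u)\le r,\ \|u\|\le\rho\}$ for which some $\tau>0$ satisfies $\tau\rho^2+\E\df(\Gamma,\tau)<m$.
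Put
\[
\wh m:=m+\df(\Gamma,\tau),\qquad\wh r:=\sup_{u\in\mathcal U}\sum_ig(\ip{u}{z_i})^2.
\]
Then $\E\wh m\le2m$, and (F1) gives $\E\wh r\le r+4\mathcal R(\mathcal U)$.
We apply Lemma~\ref{lem:ball} conditionally on the~$z_i$ and then the Cauchy--Schwarz inequality:
\[
\mathcal R(\mathcal U)\le C\,\E\sqrt{\wh m(\wh r+\wh m)}\le C\sqrt{m\{r+m+\mathcal R(\mathcal U)\}}.
\]
Since $\mathcal R(\mathcal U)\le n$ is finite and $m\le r$, this proves~\eqref{eq:local}.

\emph{Step 4: peeling.}
By \eqref{eq:reduce}, \eqref{eq:local}, and (F4) with $x=m$, there is a numerical $C_0\ge1$ such that
\[
\sup_{u\in\mathcal U(r,m)}\sum_i\{F_i(u)-\E F_i(u)\}\le C_0\sqrt{rm}
\]
with probability at least $1-e^{-m}$.
We use this for $m_j:=2^j(1+t)$ and $r_j:=64C_0^2m_j$, $j\ge0$, where the right-hand side equals $r_j/8$.
The failure probabilities sum to at most $e^{-t}$.

On the remaining event, take any $u$, and let $j$ be the smallest index with $u\in\mathcal U(r_j,m_j)$.
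By~\eqref{eq:drift},
\[
\sum_iF_i(u)\le r_j/8-\sigma^2(u)/4.
\]
If $j=0$, the right-hand side is at most $8C_0^2(1+t)$.
If $j\ge1$, then $\sigma^2(u)>r_j/2$ or $\com(u)\ge m_j/2$.
The right-hand side is negative in the first case and at most $16C_0^2\com(u)$ in the second.
\end{proof}

\begin{lemma}[Comparison with the likelihood ratio]
\label{lem:comparison}
For all $i$, all $\theta,\gamma\in\Theta$, and every value of~$Y_i$,
\[
\psi\Big(\log\frac{p_{i,\gamma}(Y_i)}{p_{i,\theta}(Y_i)}\Big)+h^2(P_{i,\theta},P_{i,\gamma})\le2F_i\Big(\frac{\gamma-\theta}{2}\Big)+Ch^2(P_i,P_{i,\theta}).
\]
\end{lemma}

\begin{proof}
Write $u:=(\gamma-\theta)/2$, $\ell:=\log(p_{i,\gamma}/p_{i,\theta})$, $\delta:=h^2(P_{i,\theta},P_{i,\gamma})$, and $\Delta:=h^2(P_i,P_{i,\theta})$.
Let $c:=128e^3$ and $G:=\min\{e^{\ell/2},c\}-1$.
Then
\[
\int G\,dP_{i,\theta}\le-\delta,\qquad\int G^2\,dP_{i,\theta}\le\int(e^{\ell/2}-1)^2\,dP_{i,\theta}=2\delta.
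\]
Let $q$ and $q_0$ be densities of $P_i$ and $P_{i,\theta}$ with respect to a common measure.
By the Cauchy--Schwarz inequality,
\begin{align*}
\int G\,(q-q_0)&=\int G\,(\sqrt q-\sqrt{q_0})^2+2\int G\sqrt{q_0}\,(\sqrt q-\sqrt{q_0})\\
&\le2c\Delta+4\sqrt{\delta\Delta}\le\delta/2+C\Delta.
\end{align*}
Hence $\int G\,dP_i\le-\delta/2+C\Delta$.

Write $T_i'=T_i(Y_i')$ for an independent copy $Y_i'$ of~$Y_i$.
The normalizing constants cancel in differences of~$\ell$, so that $\ip{u}{z_i}=\{\ell(Y_i)-\ell(Y_i')\}/2$.
With $\bar\ell:=\min\{\ell(Y_i),6\}$, we obtain
\[
W_i(u)\le\E'\min\{e^{(\ell(Y_i')-\bar\ell)/2},128\}\le e^{-\bar\ell/2}\Big(1+\int G\,dP_i\Big)\le e^{-(\bar\ell+\delta)/2+C\Delta}.
\]
Since $\varphi$ is non-decreasing and $1$-Lipschitz, $F_i(u)\ge\varphi\big((\bar\ell+\delta)/2\big)-C\Delta$.

It remains to check that $\varphi\big((\bar\ell+\delta)/2\big)\ge\{\psi(\ell(Y_i))+\delta\}/2$.
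If $\ell(Y_i)\ge-6$, this holds because $\bar\ell=\psi(\ell(Y_i))$ and $\varphi(x)\ge x$ for $x\le6$.
Otherwise, it holds because $\varphi\ge-2$ and $\delta\le1$.
\end{proof}

\begin{lemma}[The penalty is large enough]
\label{lem:penalty}
Under Condition~\ref{cond:proxy}, for every $t\ge0$, with probability at least $1-e^{-t}$,
\[
\com(u)\le16\pen(u)+33(1+t)\qquad\text{for all }u\in\HH.
\]
\end{lemma}

\begin{proof}
Fix~$\tau$, and let $V_j:=V-w_j\otimes w_j$ and $q_j:=\ip{w_j}{(V_j+\tau I)^{-1}w_j}$.
By the Sherman--Morrison formula,
\[
0\le\df(V,\tau)-\df(V_j,\tau)=\frac{\tau\|(V_j+\tau I)^{-1}w_j\|^2}{1+q_j}\le\frac{q_j}{1+q_j}=\ip{w_j}{(V+\tau I)^{-1}w_j}.
\]
The terms on the right are at most one and sum to $\df(V,\tau)$.
Hence (F3) applies to $\df(V,\tau)$.

The function $d(\tau):=\E\df(V,\tau)$ is continuous and non-increasing, and it tends to zero at infinity.
For each $l\ge0$ such that $d$ takes the value $d_l:=2^{l+3}(1+t)$, let $\tau_l$ be the largest solution of $d(\tau_l)=d_l$.
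By (F3), we have $\df(V,\tau_l)>d_l/2$ for all these~$l$, except with probability at most $\sum_le^{-d_l/8}\le e^{-t}$.
On this event, $d_l\le d(\tau)<2d_l$ implies $\tau\le\tau_l$ and thus $\df(V,\tau)>d(\tau)/4$.
Therefore, $d(\tau)\le4\df(V,\tau)+8(1+t)$ for all $\tau>0$.
Condition~\ref{cond:proxy} now gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
We work on the intersection of the events in Lemmas~\ref{lem:deviation} and~\ref{lem:penalty}.
The penalty is a non-negative, non-decreasing function of the norm, so $\pen((\gamma-\theta)/2)\le\pen(\theta)+\pen(\gamma)$.
The triangle inequality for $h$ gives
\[
H(\gamma)\le2H(\theta)+2\sum_ih^2(P_{i,\theta},P_{i,\gamma}).
\]
Summing Lemma~\ref{lem:comparison} over $i$ and using these facts, we find a numerical constant $\kappa\ge1$ such that
\begin{equation}
\label{eq:master}
\Psi(\theta,\gamma)+\tfrac12H(\gamma)\le\kappa\big\{H(\theta)+\pen(\theta)+\pen(\gamma)+1+t\big\}\qquad\text{for all }\theta,\gamma\in\Theta.
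\end{equation}
This is the constant used in~\eqref{eq:crit}.

Fix $\theta\in\cC$, and put $Q:=\kappa\{H(\theta)+2\pen(\theta)+1+t\}$.
By~\eqref{eq:master}, $\crit(\theta)\le Q$.
Since $\Psi$ is antisymmetric, \eqref{eq:master} with $\gamma=\wh\theta$ also gives
\[
\crit(\wh\theta)\ge-\Psi(\theta,\wh\theta)-\kappa\pen(\theta)+\kappa\pen(\wh\theta)\ge\tfrac12H(\wh\theta)-Q.
\]
As $\crit(\wh\theta)\le\crit(\theta)+1$, we conclude that
\[
H(\wh\theta)\le4Q+2\le8\kappa\{H(\theta)+\pen(\theta)+1+t\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $\widetilde\theta$ be any random element of~$\cC$, and fix $\tau>0$.
By Jensen's inequality, $\E\df(V,\tau)\le\df(\Sbar,\tau)$.
Integrating the tail bound of Theorem~\ref{thm:selection} therefore gives
\[
\E H(\wh\theta)\le8\kappa\Big(\E\big[H(\widetilde\theta)+\tau\|\widetilde\theta\|^2\big]+\df(\Sbar,\tau)+3\Big).
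\]
For the global version, a fixed $\widetilde\theta=\theta$ yields~\eqref{eq:glob}.
For the path version, take $\widetilde\theta=\wh\theta_\tau$ with $\tau\in\cT$.
By Theorem~\ref{thm:ridge}, the expectation on the right is at most $2\{K(\theta)+\tau\|\theta\|^2\}+4\ld(\Sbar,\tau)$ for every $\theta\in\Theta$.
Since $\df\le\ld$, this yields~\eqref{eq:path}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:glm}}

\begin{proof}
The first inequality is~\eqref{eq:path} with $\theta=\beta^*$, after rounding $\tau$ up to a power of two.
The second follows from $\ld(\Sbar,\tau)\le\tr(\Sbar)/\tau$.
Under the eigenvalue condition,
\[
\ld(\Sbar,\tau)\le\int_0^\infty\log\Big(1+\frac{Ln}{\tau x^\alpha}\Big)dx=\Big(\frac{Ln}{\tau}\Big)^{1/\alpha}\int_0^\infty\log(1+x^{-\alpha})\,dx,
\]
and the last integral is finite for $\alpha>1$.
If $\beta^*\ne0$, we choose $\tau=(Ln)^{1/(\alpha+1)}\|\beta^*\|^{-2\alpha/(\alpha+1)}$.
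Then $\tau\|\beta^*\|^2$ and $(Ln/\tau)^{1/\alpha}$ both equal $(Ln\|\beta^*\|^2)^{1/(\alpha+1)}$.
If $\beta^*=0$, we let $\tau\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limits}}

\begin{proof}
We start with the first part.
Given the data, $x_i^\top\beta^*$ is Gaussian with variance $s_i:=x_i^\top(\Sigma+\tau I)^{-1}x_i$.
These variances lie in $[0,1]$ and sum to $\df(\Sigma,\tau)$.
For any fitted value~$a$, the posterior mean of the $i$th loss satisfies
\[
\E\big[1-e^{-(x_i^\top\beta^*-a)^2/8}\mid Y\big]\ge1-(1+s_i/4)^{-1/2}\ge s_i/10.
\]
Summing over $i$ gives the lower bound.
For the upper bound, $H(\beta)\le\|X(\beta-\beta^*)\|^2$ implies
\[
\inf_\beta\big\{H(\beta)+\tau\|\beta\|^2\big\}\le\tau\,\beta^{*\top}\Sigma(\Sigma+\tau I)^{-1}\beta^*,
\]
and the right-hand side has average $\df(\Sigma,\tau)$.

For the second part, consider the targets $0$ and $as$, where $a>0$ and $s\in\{-1,1\}^n$.
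The infimum in the statement is at most $2\|\beta^*\|\sqrt{\tr\Sigma}$.
This is zero for $\beta^*=0$ and at most $2nae^{-a/2}$ for $\beta^*=as$.
Let $\delta_a$ be the squared Hellinger distance between the Bernoulli distributions with natural parameters $0$ and~$a$.
As $a\to\infty$, it tends to $1-2^{-1/2}>2/7$.
We fix $a$ so large that $2nae^{-a/2}\le1$ and $\delta_a\ge2/7$.

Draw $s$ uniformly at random and then $Y$ from the target~$as$.
The marginal law of $Y$ is uniform on $\{0,1\}^n$, which is also its law under the target~$0$.
By the triangle inequality for~$h$, the Hellinger losses of $\wh\beta(Y)$ with respect to the targets $0$ and $as$ sum to at least $n\delta_a/2\ge n/7$.
Taking expectations, the risk at $0$ plus the average of the risks at the targets $as$ is at least $n/7$.
Hence one of these targets has risk at least $n/14$.
\end{proof}

\end{document}
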